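# The Price of Not Knowing the Buyer's Patience in Repeated Sales with a Fixed Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated sales to one strategic buyer whose fixed valuation has a known distribution with finite mean, and whose discount rate is unknown to the seller. Time is continuous and infinite, discounting is exponential, the seller commits, payments are non-negative, and the buyer may leave at any moment. We determine the worst-case competitive ratio against a seller who knows the rate. If the buyer is known to be at least as patient as the seller, the ratio is exactly $e$, and selling prepaid time at a single price attains it. If nothing is known about his rate, the ratio is $\Theta(\sqrt{\log g/\log\log g})$ over distributions whose mean is at most $g$ times Myerson's revenue. The proof rests on a formula for the benchmark: against a less patient buyer, the optimal revenue is between $0.61$ and $1$ times an $L^p$ norm of the static revenue curve. Deterministic posted prices attain our guarantees, for each rate, in the limit of frequent rounds.

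## 1 Introduction

An advertising platform sells a long stream of similar impressions to the same advertiser. If the advertiser's valuation is fixed and the two sides discount equally, the platform can do no better than post Myerson's price in every round [11, 6]. Vanunts and Drutsa [15] showed that a difference in patience changes this. A less patient seller should offer a "big deal", which sells the whole stream for one advance payment. For a more patient seller, they reduced the $T$-round problem to maximizing a function of $2^T-1$ variables.

Both solutions take the buyer's discount as an input, although a seller can hardly observe it. In [15, Sec. 6] this difficulty is handled by calibrating the big deal to a lower bound on the discount, and by experiments with a misspecified discount. We ask how much of the optimal revenue *one* mechanism can secure against *every* discount.

We answer this for the infinite game in continuous time, which is the frequent-round limit of the game of [15]. We allow all mechanisms in which payments are non-negative and the buyer may leave. Let $\alpha=\ln\gamma_{\mathrm S}/\ln\gamma_{\mathrm B}$ be the buyer's relative *patience*, where $\gamma_{\mathrm S}$ and $\gamma_{\mathrm B}$ are the discount factors of the seller and the buyer. For the random valuation $V$, let $H(v)=v\Pr[V\ge v]$, $M=\max H$, and $G=\mathbb E[V]/M$.

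First, for a less patient seller ($\alpha\ge1$), the worst-case competitive ratio is exactly $e$ (Th. 1). It suffices to let the buyer prepay for as much time as he wants at one unit price. If $H$ is concave from zero to the top of a bounded support, no mechanism has a better ratio for that distribution.

Second, for a less patient buyer with known $\alpha<1$, we prove that the optimal revenue satisfies

$$0.61\,N_p\le \mathrm{OPT}(\alpha)\le N_p,\qquad N_p=\Big(p\int_0^\infty H(v)^p\,\frac{dv}{v}\Big)^{1/p},\quad p=\frac1{1-\alpha}.$$

We find the best constants for each $\alpha$ (Th. 2). Thus a patient seller earns, within these constants, an $L^p$ norm of the revenue curve in place of its maximum. This answers, for all distributions and up to those constants, the frequent-round version of the question in [15] of how much dynamic pricing gains over Myerson's price.

Our main result concerns a seller who knows nothing about $\alpha$. *Over distributions with $G\le g$, the optimal competitive ratio is*

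$$\Theta\Big(\sqrt{\log g/\log\log g}\Big)$$

(Ths. 3 and 4). For comparison, Myerson's price loses a factor $G$ already on $\alpha\le1$. The lower bound persists when $\alpha$ is known to lie in $[1-\eta,1]$, for any fixed $\eta\in(0,1)$. So even this much information gives no distribution-free constant guarantee.

## 2 Problem statement and preliminaries

**Setup.** A seller (she) supplies a flow of a good to a buyer (he) at times $t\ge0$. She discounts by $e^{-t}$ and he discounts by $e^{-t/\alpha}$, where $\alpha>0$. His valuation $v$ is fixed, private, and drawn from a known distribution $D$ on $[0,\infty)$ with $0<\mathbb E[V]<\infty$.

A *contract* $c=(x,P)$ consists of a measurable allocation $x:[0,\infty)\to[0,1]$ and a non-negative payment measure $P$ on $[0,\infty)$. For $\beta>0$ put

$$X_\beta(c)=\int_0^\infty e^{-t/\beta}x(t)\,dt,\qquad P_\beta(c)=\int_{[0,\infty)}e^{-t/\beta}\,dP(t).$$

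The buyer's surplus is $vX_\alpha(c)-P_\alpha(c)$, and the seller's revenue is $P_1(c)$. Leaving at time $s$ *truncates* the contract to $[0,s]$.

A *menu* is a set of contracts that contains the null contract and is closed under truncation. When we describe a menu, these additions are understood. A *mechanism* is a menu together with a measurable choice $c(v,\alpha)$ of a surplus-maximizing contract for each buyer. This covers interactive and randomized protocols: assign to each buyer strategy its expected allocation and payments.

Let $U(v,\alpha)$ and $R(v,\alpha)$ be the surplus and the revenue at $c(v,\alpha)$, and let $\mathrm{Rev}(\alpha)=\mathbb E[R(V,\alpha)]$. The benchmark $\mathrm{OPT}(\alpha)$ is the supremum of $\mathrm{Rev}(\alpha)$ over mechanisms. If the seller knows only that $\alpha\in I$, her *competitive ratio* is

$$\mathrm{CR}_I(D)=\inf_{\text{mechanisms}}\ \sup_{\alpha\in I}\frac{\mathrm{OPT}(\alpha)}{\mathrm{Rev}(\alpha)}.$$

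Our impossibility results allow any tie-breaking, and our constructions work for every tie-breaking.

**Notations and auxiliary facts.** We write $S(v)=\Pr[V\ge v]$ and use $H,M,G$ as in Sec. 1. Fix a mechanism. By the usual envelope argument [11], the normalized quantity $q(v)=X_\alpha(c(v,\alpha))/\alpha\in[0,1]$ is non-decreasing in $v$, and

$$U(v,\alpha)=\alpha\int_0^v q(s)\,ds. \tag{1}$$

A less patient buyer can take the contract of a more patient one. His discounted payments do not increase, and his discounted allocation falls by at most the difference in patience. Hence

$$U(v,\alpha)-U(v,\alpha')\le v(\alpha-\alpha')\qquad\text{for }\alpha'<\alpha. \tag{2}$$

**Relation to posted prices.** Consider the infinite game of [15] with rounds of length $\Delta$, so that $\gamma_{\mathrm S}=e^{-\Delta}$ and $\gamma_{\mathrm B}=e^{-\Delta/\alpha}$. Let $\mathrm{SRev}(\mathcal A,v)$ be the discounted revenue of a deterministic pricing algorithm $\mathcal A$ against an optimally responding buyer.

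Spreading each sale and its price over its round turns $\mathcal A$ into a mechanism with $R=(1-\gamma_{\mathrm S})\mathrm{SRev}$. Indeed, leaving inside a round is never better than leaving at the better of its two ends. So our upper bounds on revenue apply to every pricing algorithm and every $\Delta$.

For the converse, call a menu *compact* if it is parametrized by a compact metric space on which all $X_\beta$ and $P_\beta$ are continuous, the latter with values in $[0,\infty]$. Such a menu has optimal contracts and a measurable choice of them. All menus that we construct are compact.

**Proposition 1.** *For every compact menu there are deterministic pricing algorithms $\mathcal A_\Delta$, independent of $v$ and $\alpha$, with the following property. For each $v$ and $\alpha$, $\liminf_{\Delta\to0}(1-\gamma_{\mathrm S})\mathrm{SRev}(\mathcal A_\Delta,v)$ is at least the smallest revenue of a contract in the menu that is optimal for this buyer.*

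By Fatou's lemma, our expected-revenue guarantees carry over to posted prices in this limit. Proofs omitted from the main text are in App. A.

**Research questions.** (1) *What does a less patient seller lose by not knowing $\alpha$?* (2) *How large is $\mathrm{OPT}(\alpha)$ for $\alpha<1$?* (3) *Can one mechanism approximate $\mathrm{OPT}(\alpha)$ for all $\alpha$?*

**Related work.** The closest work is [15]. A second line studies additive regret, without a prior, against a discounting buyer [2, 7, 8, 16]. In particular, Zuo [16] finds the optimal order of regret for menus when the discount is known. He imposes our two constraints, non-negative payments and free exit. Both [15] and [16] improve revenue by postponing payments, which is also the idea behind Prop. 2 below.

Unequal, known discounts are studied for the sale of a single item in [5] and for evolving types in [10]. Agrawal et al. [1] compete simultaneously against buyers with different lookaheads, but with valuations redrawn in each round. The constant $1/e$ appears in other robust pricing problems, where the unknown is the valuation [3] or its time profile [4]. We know of no earlier tight competitive ratio for a fixed valuation and an unknown discount.

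We borrow the ideas of proper scoring rules [13], mixtures from universal coding [14], approximation of a convex function by tangents [12], and widely separated valuation scales [9].

## 3 Less patient seller: the case of $\alpha\ge1$

Here $\mathrm{OPT}(\alpha)=\alpha M$, as in [15, Th. 2]. Indeed, $P_1\le P_\alpha$, and Myerson's bound [11] gives $\mathbb E[P_\alpha]\le\alpha M$. The big deal attains this by charging $\alpha p^*$ in advance, where $p^*$ maximizes $H$.

A big deal with a fixed price earns a bounded amount, while the benchmark grows with $\alpha$. So we let the buyer choose the size of the deal. In *prepaid pricing* with unit price $\theta>0$, he picks $\ell\in[0,\infty]$, pays $\theta\ell$ at time $0$, and receives the good during $[0,\ell]$. His surplus $\alpha v(1-e^{-\ell/\alpha})-\theta\ell$ is maximal at $\ell=\alpha\ln_+(v/\theta)$, where $\ln_+=\max(\ln,0)$. Hence

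$$\mathrm{Rev}(\alpha)=\alpha B(\theta),\qquad B(\theta)=\theta\,\mathbb E[\ln_+(V/\theta)].$$

Let $B^*=\max_\theta B(\theta)$. Then $B^*\ge B(p^*/e)\ge M/e$, which proves the first claim below.

**Theorem 1.** *For every $D$, $\mathrm{CR}_{[1,\infty)}(D)\le M/B^*\le e$. Suppose in addition that $V\le\bar v$ and $H$ is concave on $[0,\bar v]$. Then every mechanism satisfies*

$$\inf_{1\le\alpha\le A}\frac{\mathrm{Rev}(\alpha)}{\alpha}\le B^*+\frac{2\bar v}{\ln A}\qquad\text{for all }A>1, \tag{3}$$

*so $\mathrm{CR}_{[1,\infty)}(D)=M/B^*$. For a point mass this ratio equals $e$.*

For the uniform distribution on $[0,1]$, the best unit price solves $\ln(1/\theta)=2(1-\theta)$ and is about $0.203$. It earns about $65\%$ of the benchmark for every $\alpha\ge1$, and no mechanism guarantees a larger share.

## 4 Less patient buyer ($\alpha<1$): the benchmark is a norm

In this section $\alpha<1$ is known. Put $\varepsilon=1-\alpha$ and $p=1/\varepsilon$.

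Suppose that a buyer receives $d$ more units of normalized quantity than a lower type. The seller can recover their value through a surcharge that starts at the time $t$ with $e^{-t/\alpha}=d$. She weighs the period after $t$ by $e^{-t}=d^\alpha$. Summing over lower types suggests the revenue

$$\rho_q(v)=\int_0^v\big(q(v)-q(s)\big)^\alpha\,ds.$$

**Proposition 2.** *Let $\alpha<1$. Every mechanism satisfies $R(v,\alpha)\le\rho_q(v)$, with $q$ as in (1). Conversely, for every non-decreasing $q:[0,\infty)\to[0,1]$ and every $\xi>0$, some compact menu earns at least $\mathbb E[\rho_q(V)]-\xi$ under every tie-breaking. Hence $\mathrm{OPT}(\alpha)=\sup_q\mathbb E[\rho_q(V)]$.*

Together with Prop. 1, this shows that $\mathrm{OPT}(\alpha)$ is the frequent-round limit of the normalized optimal revenue of [15].

Myerson's solution puts all of the measure $dq$ on a maximizer of $H$. A patient seller does nearly optimally by spreading it in proportion to $H(v)^p\,dv/v$.

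**Theorem 2.** *For every $D$ and $\alpha\in(0,1)$,*

$$\Gamma(1+\alpha)(1-\alpha)^{1-\alpha}\,N_p\le\mathrm{OPT}(\alpha)\le N_p,$$

*where $N_p^p=p\int_0^\infty H(v)^p\,dv/v=\int_0^\infty S(v)^p\,d(v^p)$. For each $\alpha$, neither constant can be improved.*

The left constant exceeds $0.885\,e^{-1/e}>0.61$, and it tends to $1$ at both ends of $(0,1)$. In particular, $\mathrm{OPT}(\alpha)\to\mathbb E[V]$ as $\alpha\to0$. Since $\rho_q(v)\le v$, the largest gain over Myerson's price on $(0,1]$ is exactly the factor $G$, in the sense of a supremum.

## 5 One mechanism for every patience

The solution of Sec. 4 uses $\alpha$ twice: to time the surcharges, and to divide the quantity among valuation scales. The first dependence can be removed at a constant cost.

**Letting the buyer choose the timing.** Fix a finite set $K\subset\mathbb Z$ of *levels* and weights $d_k>0$ with $\sum_k d_k\le1$. In the *window menu*, the buyer picks $a\in[0,\infty]$ and $J\subset K$, and receives the contract

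$$x(t)=\frac13\Big(1+\mathbf 1\{a\ln2\le t\le2a\ln2\}+\sum_{k\in J}d_k\Big),$$

$$\frac{dP}{dt}=\frac13\sum_{k\in J}2^k\Big(d_k+\frac1{32}\mathbf 1\{t\ge a\ln(1/d_k)\}\Big),$$

with the convention $\infty\cdot0=0$.

The constant term of $x$ keeps the buyer from leaving. Level $k$ sells a share $d_k/3$ of the good at unit price $2^k$ and adds a late surcharge. The free window is most valuable at $a=\alpha$, so it acts as a scoring rule for patience. The buyer may overstate $a$ to delay the surcharges, but only by an amount that costs the seller a constant factor.

**Proposition 3.** *In the window menu, for every $\alpha\le1$, $k\in K$ and $v\ge2^{k+1}$, every optimal contract has revenue at least $2^kd_k^\alpha/420$.*

**Choosing the weights.** It remains to make $\sum_k r_kd_k^\alpha$ large for all $\alpha$ at once, where $r_k$ measures the contribution of scale $k$ to $\mathbb E[V]$. For a single $\alpha$ the maximum is $\|r\|_{1/(1-\alpha)}$. Its logarithm is convex in $\alpha$, so a mixture of few maximizers serves all $\alpha$.

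**Proposition 4.** *Let $r$ be a non-zero, non-negative, finite-dimensional vector with $\|r\|_1\le e^\Lambda\|r\|_\infty$, where $\Lambda>0$. Let $\lambda>1$ satisfy $\lambda\ge1+\sqrt{\Lambda/\ln\lambda}$. Then there is $d\ge0$ with $\sum_kd_k\le1$ such that*

$$\sum_k r_kd_k^\alpha\ge\frac{\|r\|_{1/(1-\alpha)}}{e\lambda}\qquad\text{for all }\alpha\in(0,1].$$

Using half of the good for the window menu and half for prepaid pricing gives our main guarantee. We have not optimized its constant.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $g\ge16$ and every $D$ with $G\le g$, there is a compact menu that, under every tie-breaking, satisfies*

$$\mathrm{Rev}(\alpha)\ge c\sqrt{\frac{\ln\ln g}{\ln g}}\ \mathrm{OPT}(\alpha)\qquad\text{for all }\alpha>0.$$

In particular, if $\alpha$ is random and independent of $V$, the menu earns this fraction of the revenue of a seller who observes $\alpha$. It needs no prior on $\alpha$.

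## 6 A matching lower bound

One might hope to elicit $\alpha$ and adapt the weights to it as well. We show that this cannot improve the order of the ratio.

We build a heavy-tailed distribution with $m$ consecutive blocks of valuations, and $m$ nearby patience levels. At level $j$, most of the benchmark comes from blocks near $j$. To be competitive, the buyer's surplus per unit of valuation must rise across those blocks at that level. By (2), nearly all of each rise is inherited by the next level. The $m$ rises therefore share one bounded budget.

**Theorem 4.** *For every integer $m\ge8$ there is a finitely supported $D$ with $\ln G\le1+2m^2\ln m$ and*

$$\mathrm{CR}_{[1-1/\ln m,\,1]}(D)\ge m/200.$$

Take the largest $m$ with $1+2m^2\ln m\le\ln g$ and combine this with Th. 3.

**Corollary 1.** *Let $I\subset(0,\infty)$ contain $[1-\eta,1]$ for some $\eta>0$. Then, as $g\to\infty$,*

$$\sup_{D:\,G\le g}\mathrm{CR}_I(D)=\Theta\Big(\sqrt{\log g/\log\log g}\Big).$$

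**Remark 1.** A distribution on $n$ points has $G\le n$, and the distribution of Th. 4 has $\exp(O(m^2\ln m))$ points. So the worst ratio over $n$-point distributions is $\Theta(\sqrt{\log n/\log\log n})$.

## 7 Conclusions

For one buyer with a fixed valuation in the infinite continuous-time game, we determined the worst-case cost of not knowing his exponential discount. It is a factor $e$ when he is known to be at least as patient as the seller. In general it is unbounded, but only of order $\sqrt{\log g/\log\log g}$ over distributions with $G\le g$. We also expressed the revenue of an informed, more patient seller as a norm of the revenue curve, up to sharp constants.

Our posted-price guarantees are limits for each fixed $\alpha$. The optimal ratio for rounds of a fixed length remains open, as does the case of several buyers.

## A Missing proofs

### A.1 Proof of Proposition 1

Let $c_1,c_2,\dots$ be dense in the menu. Group the rounds into blocks of $b=\lceil\Delta^{-1/2}\rceil$ rounds, each of duration $h=b\Delta$. Call the price $\Delta^{-2}$ *prohibitive*.

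In block $0$ all prices are zero, and the buyer's answers encode an index $i\le2^b$. Write $c_i=(x,P)$. Block $j\ge1$ imitates $c_i$ on $E_j=((j-1)h,jh]$, where $E_1$ also contains $0$:

- Its first round costs $P(E_j)/\Delta$, or is prohibitive if this is infinite. If that offer is rejected, all later prices are prohibitive.
- Otherwise the next $\min\{b-1,\lfloor\Delta^{-1}\int_{E_j}x\rfloor\}$ rounds are free, and the rest of the block is prohibitive.

Fix $\alpha$ and $v>0$; the case $v=0$ is trivial. At any round, the remaining goods are worth at most $v/(1-\gamma_{\mathrm B})=O(1/\Delta)$. So for small $\Delta$ the buyer rejects prohibitive prices. After block $0$ he accepts free goods. His optimal strategy thus imitates a contract $c^\Delta$ of the menu: some $c_i$, possibly truncated at a multiple of $h$, or the null contract.

Imitation moves each payment by at most $2h$ in time, so it changes $P_\beta$ by a factor between $e^{-2h/\beta}$ and $e^{2h/\beta}$. It changes $X_\alpha$ by $O(h+\Delta/h)=o(1)$, uniformly over contracts.

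Every $c_i$ is eventually available, so the buyer's normalized surplus is at least $U(v,\alpha)-o(1)$. His discounted payments are at most $\alpha v$, so $c^\Delta$ also has surplus at least $U(v,\alpha)-o(1)$. Hence every limit point of $c^\Delta$ is optimal in the menu. Continuity of $P_1$ gives the claim. ∎

### A.2 Proof of Theorem 1

It remains to prove (3). For a point mass at $\bar v$ we then have $M=\bar v$ and $B^*=\bar v/e$.

**Step 1: the incentive constraint in patience.** Fix $v$ and $\alpha\ge1$, and let $(x,P)=c(v,\alpha)$. The surplus obtained after time $t$ is

$$C(t)=v\int_t^\infty e^{-s/\alpha}x(s)\,ds-\int_{(t,\infty)}e^{-s/\alpha}\,dP(s).$$

It is non-negative because the buyer may leave. In particular, the last integral is at most $\alpha ve^{-t/\alpha}$.

Let $\alpha'>\alpha$ and $b=1/\alpha-1/\alpha'$. By Fubini's theorem, the same contract gives a buyer of patience $\alpha'$ the surplus $U(v,\alpha)+b\int_0^\infty e^{bt}C(t)\,dt$. With (2), this shows that $U(v,\cdot)$ is non-decreasing and Lipschitz. Wherever it is differentiable,

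$$\partial_\alpha U\ge\alpha^{-2}\int_0^{\alpha\tau}C(t)\,dt\qquad\text{for all }\tau\ge0.$$

Since $\alpha\ge1$, the revenue collected after $t$ is at most $e^{-t(1-1/\alpha)}\alpha ve^{-t/\alpha}=\alpha ve^{-t}$. The payments up to $t$ cost the buyer at least what they bring the seller. Therefore

$$C(t)\ge U-\alpha v(1-e^{-t/\alpha})+R-\alpha ve^{-t}.$$

Integration gives

$$\partial_\alpha U\ge\tau\,\frac{U+R}{\alpha}-v(\tau-1+e^{-\tau})-\frac v\alpha. \tag{4}$$

**Step 2: averaging.** Write $\langle f\rangle=(\ln A)^{-1}\int_1^Af\,d\alpha/\alpha$. Put $u(v)=\langle U/\alpha\rangle$, $\pi(v)=\langle R/\alpha\rangle$, and $\eta=2\bar v/\ln A$.

Integration by parts and $0\le U\le\alpha v$ give $\langle\partial_\alpha U\rangle\le u+v/\ln A$. Also $\langle v/\alpha\rangle\le v/\ln A$ and $U+R\le U+P_\alpha=\alpha vq$. So (4) and (1) yield, on $[0,\bar v]$,

$$\tau(u+\pi)\le u+v(\tau-1+e^{-\tau})+\eta,\qquad u+\pi\le vu'\ \ \text{a.e.} \tag{5}$$

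Let $\theta\in(0,\bar v)$ maximize $B$. From now on take $\tau=\tau(v)=\ln(v/\theta)$ for $v\ge\theta$. Prepaid pricing has $u^*=v-\theta-\theta\tau$ and $\pi^*=\theta\tau$ for $v\ge\theta$, and $u^*=\pi^*=0$ below $\theta$. It satisfies (5) with equality and with $\eta=0$.

Put $y=u-u^*$ and $z=y+\pi-\pi^*$. Then $y(0)=z(0)=0$, and

$$\tau z\le y+\eta\ \text{ on }[\theta,\bar v],\qquad z\le vy'\ \text{ a.e.},\qquad y'\ge0\ \text{ a.e. on }(0,\theta). \tag{6}$$

Since $\langle\mathrm{Rev}/\alpha\rangle-B^*=\mathbb E[z(V)]-\mathbb E[y(V)]$, it suffices to bound this difference by $\eta$.

**Step 3: multipliers.** Concavity of $H$ implies that $D$ has a density $f$ on $(0,\bar v)$, with $vf=S-H'$. Let $T(v)=\int_v^{\bar v}S(w)\,dw/w$. Then $B(v)=vT(v)$, and the first-order condition at $\theta$ is $T(\theta)=S(\theta)$. Define

$$\kappa(v)=\frac1{\tau(v)}\int_\theta^vH'(w)\,\frac{dw}w=\frac{S(v)-T(v)}{\tau(v)}\qquad\text{for }\theta<v\le\bar v,$$

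and $\kappa=H'(\theta+)$ on $[0,\theta]$.

As a running average of $H'$, the function $\kappa$ is continuous, non-increasing and at most $1$. Also $\kappa(\bar v)=S(\bar v)/\tau(\bar v)\ge0$. So there is a non-negative measure $\nu$ on $[\theta,\bar v]$ with $\nu([w,\bar v])=\kappa(w)$ for all $w\in[0,\bar v]$.

Differentiating $\tau\kappa=S-T$ gives the following identity of measures on $(\theta,\bar v]$, including a possible atom at $\bar v$:

$$dD=(S-\kappa)\,\frac{dv}v+\tau\,d\nu.$$

On this interval $S\ge\kappa$. Indeed, $\tau(S-\kappa)=\mathbb E[(\tau(V)-1)\mathbf 1\{V\ge v\}]$. This expression vanishes at $\theta$, is non-decreasing up to $e\theta$, and is non-negative afterwards. On $(0,\theta)$, concavity gives $vf\le S-\kappa$.

Applying (6), we obtain

$$\mathbb E[z(V)]\le\int_0^{\bar v}(S-\kappa)y'\,dv+\int(y+\eta)\,d\nu\le\int_0^{\bar v}Sy'\,dv+\eta=\mathbb E[y(V)]+\eta,$$

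where we used $\int y\,d\nu=\int_0^{\bar v}\kappa y'\,dv$. ∎

### A.3 Proofs from Section 4

#### A.3.1 Proof of Proposition 2

**Upper bound.** Let $(x,P)=c(v,\alpha)$ and $d(s)=q(v)-q(s)$ for $s\le v$. By (1), $P_\alpha=\alpha\int_0^vd(s)\,ds$. Define the tails

$$Y_t=\frac1\alpha\int_t^\infty e^{-s/\alpha}x(s)\,ds\le e^{-t/\alpha},\qquad \Pi_t=\frac1\alpha\int_{(t,\infty)}e^{-s/\alpha}\,dP(s).$$

A buyer with valuation $w\le v$ could take this contract and leave at $t$. Hence

$$w(q(v)-Y_t)-(P_\alpha/\alpha-\Pi_t)\le\int_0^wq(s)\,ds,$$

that is, $\Pi_t\le wY_t+\int_w^vd(s)\,ds$. The function $d$ is non-increasing, so minimizing over $w$ gives

$$\Pi_t\le\int_0^v\min\{Y_t,d(s)\}\,ds\le\int_0^v\min\{e^{-t/\alpha},d(s)\}\,ds.$$

With $b=1/\alpha-1$ we have $R=P_\alpha+\alpha b\int_0^\infty e^{bt}\Pi_t\,dt$. Substituting $z=e^{-t/\alpha}$,

$$R\le\alpha\int_0^v\Big(d(s)+(1-\alpha)\int_0^1z^{\alpha-2}\min\{z,d(s)\}\,dz\Big)ds=\int_0^vd(s)^\alpha\,ds.$$

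**Construction.** Fix $\delta,\eta>0$ and $n\ge1$. Put $q_0=0$ and $q_i=q((i+1)\delta)$ for $1\le i\le n$. Let $\Phi$ be the convex function on $[0,q_n]$ with $\Phi(0)=0$ and slope $j\delta$ on $(q_{j-1},q_j)$.

Contract $i$ charges $\eta q_i$ at time $0$. It supplies the good whenever $y(t)=q_i-e^{-t/\alpha}$ is positive, at the flow price $\Phi'(y(t))$. A buyer who takes it and consumes the normalized quantity $y\le q_i$ gets

$$\alpha(vy-\Phi(y))-\eta q_i\le\alpha(vy-\Phi(y))-\eta y,$$

with equality only for $y=q_i$.

Suppose $i\delta+\eta/\alpha<v\le(i+1)\delta$. The right side is then uniquely maximized at $y=q_i$, so the buyer takes contract $i$ and stays forever. Its flow price reaches $j\delta$ when $e^{-t}$ falls below $(q_i-q_{j-1})^\alpha$. The revenue is therefore at least

$$\delta\sum_{j=1}^i(q_i-q_{j-1})^\alpha\ge\int_\delta^v(q(v)-q(s))^\alpha\,ds\ge\rho_q(v)-\delta.$$

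For $v\le\delta$ the bound $R\ge\rho_q(v)-\delta$ is trivial. Let $\eta\to0$, then $n\to\infty$, then $\delta\to0$. ∎

#### A.3.2 Proof of Theorem 2

For a non-decreasing $q$ with values in $[0,1]$, put $A_\ell(v)=q(v)-q(ve^{-\ell})$. Fubini's theorem gives

$$\int_0^\infty A_\ell(v)\,\frac{dv}v\le\ell. \tag{7}$$

**Lower bound.** Let $Z=\int_0^\infty H^p\,dv/v=\varepsilon N_p^p$, which is at most $M^{p-1}\mathbb E[V]<\infty$. Put $\mu=H^p/Z$ and $q(v)=\int_0^v\mu(s)\,ds/s$.

Write $(q(v)-q(w))^\alpha=\alpha\int_w^v(q(s)-q(w))^{-\varepsilon}\,dq(s)$. Integrate over $w$ and $V$, and substitute $w=se^{-\ell}$. Using $H=(Z\mu)^\varepsilon$, we get

$$\mathbb E[\rho_q(V)]=\alpha\int_0^\infty e^{-\ell}\int H\,A_\ell^{-\varepsilon}\,dq\,d\ell=\alpha Z^\varepsilon\int_0^\infty e^{-\ell}\int(A_\ell/\mu)^{-\varepsilon}\,dq\,d\ell.$$

Since $dq$ is a probability measure, Jensen's inequality and (7) bound the inner integral below by $\ell^{-\varepsilon}$. So

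$$\mathrm{OPT}(\alpha)\ge\Gamma(1+\alpha)Z^\varepsilon=\Gamma(1+\alpha)\varepsilon^\varepsilon N_p.$$

**An elementary inequality.** We claim that for $0\le a<b$,

$$(b^\varepsilon-a^\varepsilon)(b-a)^\alpha+\int_0^a\big[(b-y)^\alpha-(a-y)^\alpha\big]\,d(y^\varepsilon)\le b-a. \tag{8}$$

By homogeneity take $b=1$. The left side is then

$$\chi(a)=(1-a^\varepsilon)(1-a)^\alpha+\int_0^a(1-y)^\alpha\,d(y^\varepsilon)-\kappa a,\qquad \kappa=\int_0^1(1-y)^\alpha\,d(y^\varepsilon).$$

We have $\chi(0)=1$, $\chi(1)=0$, and $\chi'(a)=-\alpha(1-a^\varepsilon)(1-a)^{-\varepsilon}-\kappa$. The logarithmic derivative of $(1-a^\varepsilon)(1-a)^{-\varepsilon}$ is

$$\frac\varepsilon{1-a}-\frac{\varepsilon a^{\varepsilon-1}}{1-a^\varepsilon}\le0.$$

So $\chi$ is convex, and $\chi(a)\le1-a$. This proves (8).

**Upper bound.** Fix $q$. The function $\rho_q$ is non-decreasing. By monotone convergence we may assume that $V$ is bounded. Rounding $V$ up to a fine grid does not decrease $\mathbb E[\rho_q(V)]$ and changes $N_p$ arbitrarily little. So assume that $V$ takes values in $\{v_0,\dots,v_n\}$, where $0=v_0<\dots<v_n$.

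Let $Q$ be the least concave majorant, on $[0,v_n^p]$, of the points $(0,0)$ and $(v_i^p,q(v_i))$ for $i\ge1$. It is non-decreasing, piecewise linear and at most $1$. We claim that

$$\rho_q(v_i)\le\int_0^{v_i^p}Q'(y)^\alpha\,dy. \tag{9}$$

Let $0=a_0<\dots<a_k=v_i^p$ consist of the two endpoints and the breakpoints of $Q$ between them. For $0\le l\le k$ put

$$\sigma_l=\sum_{j=1}^l(a_j^\varepsilon-a_{j-1}^\varepsilon)\big(Q(a_l)-Q(a_{j-1})\big)^\alpha.$$

The majorant touches the given points at its breakpoints. Hence $q(s)\ge Q(a_{j-1})$ whenever $s^p\ge a_{j-1}$. Also $q(v_i)\le Q(a_k)$. It follows that $\rho_q(v_i)\le\sigma_k$.

Now let $a=a_{l-1}$, $b=a_l$, and let $m$ be the slope of $Q$ on $(a,b)$. Put $d=m(b-a)$. For $y\in[a_{j-1},a_j)$ with $j<l$, put $h(y)=Q(a)-Q(a_{j-1})$. Then

$$\sigma_l-\sigma_{l-1}=(b^\varepsilon-a^\varepsilon)d^\alpha+\int_0^a\big[(d+h(y))^\alpha-h(y)^\alpha\big]\,d(y^\varepsilon).$$

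Concavity gives $h(y)\ge m(a-y)$, and the bracket is non-increasing in $h$. So (8) yields $\sigma_l-\sigma_{l-1}\le m^\alpha(b-a)$. Summing over $l$ proves (9).

By (9) and Hölder's inequality,

$$\mathbb E[\rho_q(V)]\le\int_0^{v_n^p}S(y^\varepsilon)Q'(y)^\alpha\,dy\le\Big(\int_0^\infty S(y^\varepsilon)^p\,dy\Big)^\varepsilon\Big(\int_0^{v_n^p}Q'(y)\,dy\Big)^\alpha\le N_p.$$

**Sharpness.** A point mass at $v$ has $\mathrm{OPT}(\alpha)=v=N_p$.

For the other constant, let $S(v)=\min\{1,1/v\}$ on $[0,b]$ and $S=0$ above $b$. Then $Z=\varepsilon+\ln b$. For any $q$, Hölder's inequality and (7) give

$$\mathbb E[\rho_q(V)]=\frac{\rho_q(b)}b+\int_0^\infty e^{-\ell}\int_1^bA_\ell(v)^\alpha\,\frac{dv}v\,d\ell\le1+\Gamma(1+\alpha)(\ln b)^\varepsilon.$$

As $b\to\infty$, the right side is $(1+o(1))\Gamma(1+\alpha)Z^\varepsilon$. ∎

### A.4 Proofs from Section 5

#### A.4.1 Proof of Proposition 3

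A level $j$ with $2^j>v$ lowers the flow surplus at all times. Without such levels, $\sum_{j\in J}2^j\le2v$, so the flow surplus is always at least $(v-v/16)/3>0$. Hence an optimal contract has no such level and is not truncated. This holds for all $v,\alpha>0$.

Put $s=a/\alpha$. The buyer's surplus, multiplied by $3/\alpha$, equals

$$\frac{5v}4-v\Big(\frac12-2^{-s}\Big)^2+\sum_{j\in J}\Big((v-2^j)d_j-\frac{2^jd_j^{\,s}}{32}\Big). \tag{10}$$

It increases strictly in $s$ on $[0,1]$, so $s\ge1$ at an optimum. The term of level $k$ is then positive, so $k\in J$.

Let $u_j=2^j/v$ and $\delta=\max_{j\in J}u_jd_j^\alpha\in(0,1]$. Since $\alpha\le1$, we have $u_jd_j\le\delta$ on $J$. The Cauchy–Schwarz inequality gives

$$\sum_{j\in J}u_jd_j\le\sqrt\delta\sum_{j\in J}\sqrt{u_jd_j}\le\sqrt{2\delta}.$$

Comparing (10) with its value at $s=1$ and the same $J$, we get

$$\Big(\frac12-2^{-s}\Big)^2\le\frac{\sqrt{2\delta}}{32}\le\frac{\sqrt\delta}{16}.$$

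Thus $s\le2$. On $[1,2]$, concavity gives $\frac12-2^{-s}\ge(s-1)/4$. Hence $s-1\le\delta^{1/4}$.

Let $j$ attain the maximum that defines $\delta$. Then $d_j^\alpha\ge\delta$. The surcharge of this level alone brings the seller

$$\frac{2^jd_j^{\alpha s}}{96}\ge\frac{v\delta\cdot\delta^{\delta^{1/4}}}{96}\ge\frac{v\delta\,e^{-4/e}}{96}\ge\frac{v\delta}{420}.$$

Finally, $v\delta\ge2^kd_k^\alpha$. ∎

#### A.4.2 Proof of Proposition 4

The function $\varphi(\varepsilon)=\ln\|r\|_{1/\varepsilon}$ is continuous and non-decreasing on $[0,1]$, and $\varphi(1)-\varphi(0)\le\Lambda$.

For $t\in(0,1)$, let $d^{(t)}$ be the probability vector proportional to $(r_k^{1/t})_k$. Let $d^{(0)}$ be a point mass at a largest coordinate of $r$. Denote the entropy of $d^{(t)}$ by $s(t)\ge0$. On the support of $d^{(t)}$ we have $r_k=e^{\varphi(t)}(d^{(t)}_k)^t$. So the inequalities of Hölder and Jensen give, for $\varepsilon\in[0,1)$,

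$$\varphi(\varepsilon)\ge\ln\sum_kr_k\big(d_k^{(t)}\big)^{1-\varepsilon}\ge L_t(\varepsilon):=\varphi(t)+(\varepsilon-t)s(t). \tag{11}$$

Letting $\varepsilon\to1$ shows that $(1-t)s(t)\le\Lambda$.

Set $t_0=0$. Let $t_{i+1}$ be the first point of $(t_i,1)$ at which $\varphi-L_{t_i}=1$, and stop if there is none. Each step raises $\varphi$ by at least $1$, so the process ends.

The linear function $L_{t_{i+1}}-L_{t_i}$ is at most $0$ at $t_i$ and equals $1$ at $t_{i+1}$. Hence $(s(t_{i+1})-s(t_i))(t_{i+1}-t_i)\ge1$. Summing square roots and applying Cauchy–Schwarz gives

$$i^2\le t_i\,s(t_i)\le\frac{\Lambda t_i}{1-t_i},\qquad\text{so}\qquad\frac1{1-t_i}\ge1+\frac{i^2}\Lambda.$$

Put $w_i=\lambda^{-1/(1-t_i)}$ and $d=\sum_iw_id^{(t_i)}$. Then

$$\sum_iw_i\le\frac1\lambda\sum_{i\ge0}e^{-i^2\ln\lambda/\Lambda}\le\frac{1+\sqrt{\Lambda/\ln\lambda}}\lambda\le1.$$

Given $\varepsilon=1-\alpha$, take the last $i$ with $t_i\le\varepsilon$. Then $w_i^\alpha\ge1/\lambda$ and $L_{t_i}(\varepsilon)\ge\varphi(\varepsilon)-1$. Since $d\ge w_id^{(t_i)}$, the claim follows from (11). ∎

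#### A.4.3 Proof of Theorem 3

For $k\in\mathbb Z$ put

$$r_k=2^k\Pr[2^{k+1}\le V<2^{k+2}],\qquad b_k=2^kS(2^{k+1})=\sum_{i\ge0}2^{-i}r_{k+i}.$$

Splitting $\int S^p\,d(v^p)$ into dyadic intervals gives $N_p\le4\|b\|_p\le8\|r\|_p$. Likewise, $M\le8\|r\|_\infty$. By Th. 2 and $\mathrm{OPT}(1)=M$,

$$\mathrm{OPT}(\alpha)\le8\|r\|_{1/(1-\alpha)}\qquad\text{for }\alpha\le1.$$

Moreover, $\|r\|_1\le\mathbb E[V]/2\le4g\|r\|_\infty$.

Keep a finite set of coordinates that includes a largest one and omits a total of at most $\|r\|_\infty/2$. This reduces each $\|r\|_p$ by a factor of at most $2$.

Apply Prop. 4 to the remaining vector with $\Lambda=\ln(4g)$. We can take $\lambda=O(\sqrt{\Lambda/\ln\Lambda})$. Use the positive coordinates of the resulting $d$ as the weights of a window menu. By Prop. 3, for every $\alpha\le1$,

$$\mathrm{Rev}(\alpha)\ge\frac1{420}\sum_kr_kd_k^\alpha\ge\frac{\mathrm{OPT}(\alpha)}{6720\,e\lambda}.$$

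For $\alpha\ge1$, prepaid pricing earns at least $\mathrm{OPT}(\alpha)/e$.

Now offer all averages $(c+c')/2$ of a window contract and a prepaid contract. In each of the two menus, every buyer has an optimal contract that is not truncated. So an optimal average must be optimal in both components. It therefore secures half of each guarantee. ∎

### A.5 Proof of Theorem 4

**The instance.** Put $h=1/(m\ln m)$ and $\alpha_j=1-jh$ for $1\le j\le m$. Then $\alpha_j\ge1-1/\ln m\ge1/2$.

Partition $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ of sizes $n_i=\lceil e^{2i/h}\rceil$. Note that

$$e^{2ij}\le n_i^{jh}\le2e^{2ij}.$$

For $W\ge2$, let $v_k=W^{2k}$ and $w_k=Wv_k$ for $0\le k\le n$. Set $\Pr[V=v_k]=e^{-i^2}/v_k$ for $k\in I_i$, and put the remaining mass at zero.

Then $M\ge1/e$ and $\mathbb E[V]=\sum_in_ie^{-i^2}\le e^{2m/h}$. So $\ln G\le1+2m^2\ln m$. The mean does not depend on $W$, and we fix $W$ so large that $3W^{-1/2}\mathbb E[V]\le1/m$.

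**The benchmark.** Let $p=1/(jh)$. Each $k\in I_j$ contributes at least

$$\Pr[V=v_k]^p\,(v_k^p-v_{k-1}^p)\ge e^{-pj^2}/2$$

to $N_p^p$. Hence $N_p\ge n_j^{jh}e^{-j^2}/2\ge e^{j^2}/2$. By Th. 2,

$$\mathrm{OPT}(\alpha_j)\ge0.3\,e^{j^2}. \tag{12}$$

**Revenue at one patience level.** Fix any mechanism. For $\alpha\in[1/2,1)$, put $O_k(\alpha)=U(w_k,\alpha)/w_k\in[0,1]$. By (1) and monotonicity of $q$, the sequence $O_k$ is non-decreasing, and

$$\alpha q(s)\ge O_{k-1}\ \text{ for }s\ge w_{k-1},\qquad \alpha q(v_k)\le O_k+1/W.$$

Split the integral $\rho_q(v_k)$ at $w_{k-1}=v_k/W$. Prop. 2 gives

$$\frac{R(v_k,\alpha)}{v_k}\le\frac1W+\Big(\frac{O_k-O_{k-1}+1/W}\alpha\Big)^\alpha\le2(O_k-O_{k-1})^\alpha+3W^{-1/2}.$$

Let $F_i=O_{\max I_i}$ and $F_0=O_0$. Define the rise across block $i$ at level $j$ by

$$\delta_{ij}=F_i(\alpha_j)-F_{i-1}(\alpha_j)\in[0,1].$$

By concavity, at $\alpha=\alpha_j$,

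$$\sum_{k\in I_i}(O_k-O_{k-1})^{\alpha_j}\le n_i^{jh}\,\delta_{ij}^{\alpha_j}.$$

Since $m^{jh}\le e$, we also have $\delta^{\alpha_j}\le e(\delta+1/m)$ for $\delta\in[0,1]$. Consequently,

$$e^{-j^2}\mathrm{Rev}(\alpha_j)\le\frac1m+4e\sum_{i=1}^me^{-(i-j)^2}\Big(\delta_{ij}+\frac1m\Big). \tag{13}$$

**The common budget.** By (2), $F_i(\alpha_j)-F_i(\alpha_{j+1})\le h$. Fix an integer $l$ with $|l|<m$. Let $i_0,\dots,i_1$ be the indices $i$ for which both $i$ and $i+l$ lie in $\{1,\dots,m\}$. Regrouping the terms gives

$$\sum_{i=i_0}^{i_1}\delta_{i,i+l}=F_{i_1}(\alpha_{i_1+l})-F_{i_0-1}(\alpha_{i_0+l})+\sum_{i=i_0}^{i_1-1}\big(F_i(\alpha_{i+l})-F_i(\alpha_{i+l+1})\big)\le1+mh\le2.$$

Sum (13) over $j$ and group the terms by $l=j-i$:

$$\sum_{j=1}^me^{-j^2}\mathrm{Rev}(\alpha_j)\le1+12e\sum_{l\in\mathbb Z}e^{-l^2}<60.$$

So some $j$ has $\mathrm{Rev}(\alpha_j)<60\,e^{j^2}/m$. By (12), this is at most $(200/m)\,\mathrm{OPT}(\alpha_j)$. ∎
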